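\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Minimax rates of prediction for high-dimensional linear regression with measurement errors, with or without eigenvalue conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax prediction error of high-dimensional linear regression with additive measurement errors when the covariates may be arbitrarily collinear. One formula gives the rate, up to universal constants, in terms of the sorted coefficients, the error level and a lower bound (possibly zero) on the eigenvalues of the design. Without an eigenvalue condition, measurement error makes the fast rates of sparse regression unattainable. When the errors are comparable in size to the covariates, a single convex program is optimal.
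\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that i.i.d.\ responses follow the linear model
\begin{equation}\label{model}
y_i=\langle\beta^*,X_{i\cdot}\rangle+e_i,\qquad i=1,\dots,m,
\end{equation}
where $\beta^*\in\R^n$ is unknown and $n$ may be much larger than $m$. In a measurement error model, the covariate vector $X_{i\cdot}$ is hidden and only a noisy copy $Z_{i\cdot}=X_{i\cdot}+W_{i\cdot}$ is recorded \citep{carroll}. Already for one covariate, inference is known to degenerate when the true covariate varies little relative to the error \citep{gleser}. With many correlated covariates, this can happen along many directions at once.

Sparse estimation in this model was developed by \citet{rt10}, \citet{lw12a} and \citet{brt17}. Minimax lower bounds for exactly sparse vectors appear in \citet{lw12b} and \citet{brt17}. For isotropic Gaussian covariates, \citet{liwu} passed to $\ell_q$-balls and obtained the rate $R_q(\log n/m)^{1-q/2}$ in squared $\ell_2$-loss. They asked about sub-Gaussian designs with non-diagonal covariances, and about multiplicative errors. These optimality results all rely on a restricted eigenvalue condition or a close relative.

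Such a condition is needed to recover coefficients. Without measurement error it is not needed to recover the regression function: the prediction rate $R_q(\log n/m)^{1-q/2}$ holds for every column-normalized design \citep{rwy,rigollet}. There the evidence is that collinearity is a computational obstacle \citep{zwj,buhai,kelner}. Much less is known with measurement error. Without eigenvalue conditions, \citet{brt16} bound the in-sample prediction error by a multiple of $(1+\|\beta^*\|_1)^2\sqrt{\log n/m}$. For a flat $s$-sparse unit vector, this is small only if $m\gg s^2\log n$. \citet{hirshberg} gives upper bounds free of eigenvalue conditions for Tikhonov-regularized least squares. \citet{dang} find minimax rates for a different target, the best predictor from noisy test covariates, over ellipsoids with $n\asymp m$. To our knowledge, the minimax rate for the sparse regression function has remained open.

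We determine this rate, and we do so for individual decay profiles of the coefficients, not only for $\ell_q$-balls. Let $b_1\ge b_2\ge\cdots$ bound the sorted magnitudes of $\beta^*$, with $\|b\|_2\asymp1$. Let the covariates have variances at most $\kappa_c^2$ and covariance eigenvalues at least $\kappa_l\ge0$. Let $\sigma_w^2\le\kappa_c^2$ and $\sigma_e^2$ be the variances of the measurement and response errors, and put $\lambda_j^2=(\sigma_w^2+\sigma_e^2)\log(en/j)/m$. Under the side conditions of Corollary~\ref{cor-profile}, the minimax prediction error is of order
\[
\sum_{j=1}^n\min\{\kappa_c\lambda_jb_j,\ \lambda_j^2\}
+\sum_{j=1}^n\min\Big\{\sigma_w\lambda_jb_j,\ \frac{\sigma_w^2\lambda_j^2}{\kappa_l}\Big\}.
\]
One estimator attains it without knowing $b$. The first sum is the error-free rate at an inflated noise level. The second is the joint price of measurement error and collinearity.

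For example, take $\kappa_l=0$ and all scales of order one. The rate over the unit vectors of an $\ell_q$-ball is then $R_q^{1/(2-q)}\sqrt{\log n/m}$, so the exponent of $m$ is $-1/2$ for every $q\in[0,1]$. This rate is attained in polynomial time, and it is also the rate for smooth multiplicative errors.

\section{Problem setup}

Throughout, $n\ge6$, the triples $(X_{i\cdot},W_{i\cdot},e_i)$ are i.i.d., and $\beta^*$ lies in the unit Euclidean ball $\B_2(1)$. Any known bound on $\|\beta^*\|_2$ reduces to this case by rescaling $y$. Write $\Sigma_x$ and $\Sigma_w$ for the second moment matrices of $X_{i\cdot}$ and $W_{i\cdot}$, and set $\|v\|_x^2:=v^\top\Sigma_xv$. The prediction loss is the mean squared error of the fitted regression function,
\[
\loss(\hat\beta,\beta^*):=\|\hat\beta-\beta^*\|_x^2 .
\]
We use three assumptions.

\begin{Assumption}[Column normalization]\label{a-col}
$\max_j(\Sigma_x)_{jj}\le\kappa_c^2$ and $0\le\sigma_w\le\kappa_c$, where $\kappa_c>0$.
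\end{Assumption}

For errors of variance $\sigma_w^2$, both inequalities hold if the observed columns have second moments at most $\kappa_c^2$.

\begin{Assumption}[Eigenvalue bound]\label{a-eig}
$\Sigma_x\succeq\kappa_l\I_n$, where $0\le\kappa_l\le\kappa_c^2/2$.
\end{Assumption}

The value $\kappa_l=0$, for which this assumption is empty, is the case of main interest. Now fix a failure probability $\delta\in(0,1)$.

\begin{Assumption}[Sub-Gaussian model]\label{a-sg}
The cross moments $\E X_{i\cdot}W_{i\cdot}^\top$, $\E X_{i\cdot}e_i$ and $\E W_{i\cdot}e_i$ vanish. For some $K\ge1$ and all $v\in\R^n$,
\[
\|\langle X_{i\cdot},v\rangle\|_{\psi_2}\le K\|v\|_x,\quad
\|\langle W_{i\cdot},v\rangle\|_{\psi_2}\le K\sigma_w\|v\|_2,\quad
\|e_i\|_{\psi_2}\le K\sigma_e .
\]
A symmetric matrix $\hat\Sigma_w$ is available such that $\|\hat\Sigma_w-\Sigma_w\|_{\rm op}\le K\sigma_w^2\sqrt{\log(en)/m}$ with probability at least $1-\delta/2$.
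\end{Assumption}

In the \emph{Gaussian model}, $X_{i\cdot}\sim\mathcal N(0,\Sigma_x)$, $W_{i\cdot}\sim\mathcal N(0,\sigma_w^2\I_n)$ and $e_i\sim\mathcal N(0,\sigma_e^2)$ are independent. Assumption~\ref{a-sg} then holds with $\hat\Sigma_w=\sigma_w^2\I_n$ and a universal $K$. We put $\sigma^2:=\sigma_w^2+\sigma_e^2>0$ and use the surrogates of \citet{lw12a},
\[
\hat\Gamma:=Z^\top Z/m-\hat\Sigma_w,\qquad\hat\Upsilon:=Z^\top y/m .
\]

Let $v_1^\sharp\ge\dots\ge v_n^\sharp$ be the sorted absolute values of $v$. A \emph{profile} is a vector $b$ with $b_1\ge\dots\ge b_n\ge0$ and $1/2\le\|b\|_2\le1$. Our parameter sets are
\[
\Theta(b):=\{\beta:\beta_j^\sharp\le b_j\text{ for all }j\}
\]
and $\B_q(R_q)\cap\B_2(1)$, where $\B_q(R_q):=\{\beta:\sum_j|\beta_j|^q\le R_q\}$, $q\in[0,1]$ and $0^0=0$. The minimax rate over a set $\Theta$ in the Gaussian model is
\[
\mathfrak M(\Theta):=\inf\Big\{t>0:\ \inf_{\hat\beta}\sup_{\Sigma_x}\sup_{\beta^*\in\Theta}\Pro\big(\loss(\hat\beta,\beta^*)>t\big)\le\tfrac15\Big\},
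\]
where $\Sigma_x$ ranges over the matrices allowed by Assumptions~\ref{a-col} and~\ref{a-eig}.

To describe the rate, let $\omega_j:=\sqrt{\log(en/j)}$ and $\lambda_j:=\sigma\omega_j/\sqrt m$, and define
\begin{equation}\label{rate}
\Phi_{\tau,\kappa}(v):=\sum_{j=1}^n\min\Big\{\tau\lambda_jv_j^\sharp,\frac{\tau^2\lambda_j^2}{\kappa}\Big\},\qquad
\Psi:=\Phi_{\kappa_c,\kappa_c^2}+\Phi_{\sigma_w,\kappa_l}.
\end{equation}
A fraction with denominator zero is read as $+\infty$. Write $\Psi(v)=\sum_j\phi_j(v_j^\sharp)$. The function $\phi_j(a)$ is concave and nondecreasing in $a$, is nonincreasing in $j$, and satisfies
\begin{equation}\label{phi}
0\le\phi_j(a)\le\min\big\{2\kappa_c\lambda_ja,\ \lambda_j^2+\sigma_w\lambda_ja,\ \lambda_j^2(1+\sigma_w^2/\kappa_l)\big\}.
\end{equation}

We also use the sorted $\ell_1$-norm $\|v\|_*:=\sum_j\omega_jv_j^\sharp$ of \citet{bogdan} and its dual norm $\|\cdot\|_\circ$. Since $\omega_j\ge1$ and $k^k\le e^kk!$,
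\begin{equation}\label{weights}
\omega_i^2\le2\omega_j^2\ \ (i\le j\le2i),\qquad
\sum_{j\le k}\omega_j^2\le2k\omega_k^2,\qquad\|v\|_1\le\|v\|_* .
\end{equation}
The quantity $k\omega_k^2$, read as $0$ for $k=0$, increases with $k$. Hence
\begin{equation}\label{l2}
\omega_1\|v\|_2\le\|v\|_*
\end{equation}
holds for indicator vectors of the sets $\{1,\dots,k\}$. It extends to all $v$ because $v^\sharp$ is a nonnegative combination of these vectors.

\section{Main results}

We begin with the lower bounds. They use priors that are independent over groups of coordinates, called cells, as in the block priors of sparse estimation \citep[see, e.g.,][]{su}. The first lemma combines the standard arguments of Fano and Assouad. We write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence.

\begin{Lemma}\label{lem-test}
There is a universal $\alpha_0>0$ with the following property. Let the restrictions $\beta_g^*$ of $\beta^*$ to disjoint cells $g$ be independent, with $\beta_g^*$ uniform on $N_g\ge2$ values, and let the other coordinates be fixed. Suppose that:
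\begin{enumerate}
\item[(a)] $\loss(\hat\beta,\beta^*)\ge\sum_g\|\hat\beta_g-\beta_g^*\|_g^2$ for seminorms $\|\cdot\|_g$ in which distinct values of $\beta_g^*$ are at squared distance at least $2\ell_g>0$;
\item[(b)] whenever all cells but $g$ are fixed, there is a law $\mathbb Q$ with $D(\Pro\|\mathbb Q)\le\alpha_0\log N_g$ for each of the $N_g$ possible laws $\Pro$ of the data.
\end{enumerate}
Then for every estimator, randomized or not, there is a value of $\beta^*$ under which $\loss(\hat\beta,\beta^*)\ge\frac1{10}\sum_g\ell_g$ with probability at least $1/4$.
\end{Lemma}

\begin{proof}
Let ${\rm kl}$ be the divergence between Bernoulli laws, and put
\[
\alpha_0:=\frac12\inf_{N\ge2}\frac{{\rm kl}(3/5,1/N)}{\log N}.
\]
This is positive, since each ratio is positive and the ratios tend to $3/5$. Guess $\beta_g^*$ by the value nearest to $\hat\beta_g$, and let $\pi$ be the probability of success given the other cells. If the data were drawn from $\mathbb Q$ independently of $\beta_g^*$, this probability would be $1/N_g$. Data processing gives ${\rm kl}(\pi,1/N_g)\le\alpha_0\log N_g$, so $\pi\le3/5$.

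Let $U\in[0,1]$ be the fraction of wrong guesses, weighted by the $\ell_g$. Then $\E U\ge2/5$, so $\Pro(U\ge1/5)\ge1/4$. Each wrong guess contributes at least $\ell_g/2$ to the loss. The conclusion therefore holds on average over the prior, and hence for some $\beta^*$.
\end{proof}

\begin{Theorem}[Lower bound on prediction loss]\label{thm-low}
Consider the Gaussian model with $\sigma_w\le\kappa_c$ and $\kappa_l\le\kappa_c^2/2$. For a profile $b$, let $H:=\{j\ge2:\kappa_cjb_j\ge\lambda_j\}$. There is a matrix $\Sigma_x\succeq\kappa_l\I_n$, with all diagonal entries equal to $\kappa_c^2$, for which every estimator satisfies
\[
\max_{\beta^*\in\Theta(b)}\Pro\Big(\loss(\hat\beta,\beta^*)\ge c\sum_{j\in H}\phi_j(b_j)\Big)\ge\frac14 .
\]
The constant $c>0$ is universal, and the estimator may know $\Sigma_x$.
\end{Theorem}

\begin{proof}
Assume $H\ne\emptyset$. We first build a block diagonal covariance $\Sigma_0$, and standardize it at the end. The odd ranks of $b$ are used to generate noise. The even ranks are hidden, scale by scale, in directions whose variance is tuned to the size of the coefficients. Let $\eta\in(0,1/2]$ be a constant to be chosen.

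\emph{Step 1: noise.} Take $\lceil n/4\rceil$ independent coordinates of variance $\kappa_c^2$, and give them the fixed coefficients $b_1,b_3,b_5,\dots$. These form the larger half of the odd ranks, so their squares sum to at least $\|b\|_2^2/4\ge1/16$. Given its measurement, each of these covariates has variance $\kappa_c^2\sigma_w^2/(\kappa_c^2+\sigma_w^2)\ge\sigma_w^2/2$.

\emph{Step 2: scales.} For $k\ge1$ with $2^k\le n/2$, let $s_k:=\max\{1,2^{k-2}\}$ be the number of even ranks in $(2^{k-1},2^k]$. Call $k$ active if $H$ meets $[2^k,2^{k+2})$. These intervals cover $\{2,\dots,n\}$, so by monotonicity
\begin{equation}\label{cover}
\sum_{j\in H}\phi_j(b_j)\le12\sum_{k\ \rm active}s_k\phi_{2^k}(b_{2^k}).
\end{equation}
Fix an active $k$, and abbreviate $a=b_{2^k}$, $\lambda=\lambda_{2^k}$ and $\phi=\phi_{2^k}(a)$. For $j\in H\cap[2^k,2^{k+2})$, two applications of \eqref{weights} give $\lambda_j\ge\lambda/2$. Also $j\le16s_k$. Hence $\kappa_cs_ka\ge\lambda/32$.

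A \emph{block} at this scale consists of $r$ coordinates with covariance $B$, together with a vector $\theta=\alpha\mathbf 1_r$, where $0<\alpha\le a$. Let $\ell:=\theta^\top B\theta$ be the variance of its contribution to $y_i$. Let $\iota\le\ell$ be the variance of the conditional mean of this contribution given $Z_{i\cdot}$. We claim that one can choose $r\le s_k$, $\alpha$ and $B\succeq\kappa_l\I_r$, with diagonal at most $\kappa_c^2$, such that
\begin{equation}\label{block}
\iota\le2\eta\lambda^2\qquad\text{and}\qquad\lfloor s_k/r\rfloor\,\ell\ge\eta s_k\phi/256 .
\end{equation}

Suppose first that $\kappa_ca\ge\lambda$. Take
\[
r=1,\qquad\ell=\eta\phi,\qquad B=\max\{\kappa_l,\ell/a^2\},\qquad\alpha=\sqrt{\ell/B}.
\]
By \eqref{phi}, $\ell\le2\eta\kappa_c^2a^2$, so $B\le\kappa_c^2$. Here $\iota=\ell B/(B+\sigma_w^2)$. If $B=\kappa_l$, the third bound in \eqref{phi} gives $\iota\le\eta\lambda^2$. Otherwise $\iota=\ell^2/(\ell+\sigma_w^2a^2)$, while the second bound in \eqref{phi} gives $\ell\le2\eta\lambda\max\{\lambda,\sigma_wa\}$. Thus $\iota\le\ell\le2\eta\lambda^2$ if $\sigma_wa\le\lambda$, and $\iota\le\ell^2/(\sigma_wa)^2\le4\eta^2\lambda^2$ if not. This proves \eqref{block}.

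Suppose next that $\kappa_ca<\lambda$. Take
\[
r=\min\{s_k,\lfloor\lambda/(\kappa_ca)\rfloor\},\qquad
B=\tfrac12\kappa_c^2(\I_r+\mathbf 1_r\mathbf 1_r^\top),\qquad\alpha=\sqrt\eta\,a .
\]
Then $\lambda/32\le\kappa_cra\le\lambda$, and $\iota\le\ell=\eta\kappa_c^2a^2(r+r^2)/2\le\eta\lambda^2$. Moreover,
\[
\lfloor s_k/r\rfloor\,\ell\ge\eta s_k\kappa_c^2a^2r/4\ge\eta s_k\kappa_c\lambda a/128\ge\eta s_k\phi/256 .
\]
So \eqref{block} holds again.

\emph{Step 3: the prior.} For each active $k$, form $\lfloor s_k/r\rfloor$ cells, each consisting of
\[
N_k:=2+\big\lfloor\tfrac1{16}\sqrt{n/2^k}\big\rfloor
\]
blocks. Since $\sum_ks_k\le n/4$ and $s_k\le2^{k-1}$, the total number of coordinates used is at most
\[
\lceil n/4\rceil+\frac n2+\frac{\sqrt n}{32}\sum_k2^{k/2}\le\lceil n/4\rceil+\frac{5n}8\le n .
\]
Give the remaining coordinates variance $\kappa_c^2$ and coefficient zero. Take all blocks and all coordinates outside the blocks to be independent. This defines $\Sigma_0$.

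Independently in each cell, choose one block uniformly. Set $\beta^*=\theta$ there and $\beta^*=0$ on the rest of the cell. Scale $k$ then has at most $s_k$ nonzero coefficients, each at most $b_{2^k}$. Matching them with the even ranks in $(2^{k-1},2^k]$ shows that $\beta^*\in\Theta(b)$. Condition (a) of Lemma~\ref{lem-test} holds with $\ell_g=\ell$, because $\Sigma_0$ is block diagonal.

\emph{Step 4: divergences.} As in \citet{lw12b} and \citet{liwu}, we condition on $Z$, whose law does not depend on $\beta^*$. Given $Z_{i\cdot}$, the response is Gaussian. Its variance $v_0$ is the same for all values of the prior, because the blocks of a cell are identically distributed. By Step~1,
\[
v_0\ge\sigma_e^2+\sigma_w^2/32\ge\sigma^2/32 .
\]
Its mean contains one term for each cell. Fix all cells except one, at scale $k$. Let $\mathbb Q$ be the law obtained by deleting that cell's term from the mean and keeping the variance $v_0$. Since $en/2^k\le256eN_k^2\le(2N_k)^{10}\le N_k^{20}$, we get
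\[
D(\Pro\|\mathbb Q)=\frac{m\iota}{2v_0}\le32\eta\log(en/2^k)\le640\eta\log N_k .
\]
Choose $\eta=\alpha_0/640$. Lemma~\ref{lem-test}, \eqref{cover} and \eqref{block} give the asserted bound for the design $\Sigma_0$.

\emph{Step 5: standardization.} Put $u_j:=\sqrt{\kappa_c^2-(\Sigma_0)_{jj}}$ and $\Sigma_x:=\Sigma_0+uu^\top$. The vector $u$ is constant on each cell, so $\langle u,\beta^*\rangle$ is a known constant under the prior. A sample with design $\Sigma_x$ can therefore be simulated from one with design $\Sigma_0$: add $\zeta_iu$ to $Z_{i\cdot}$ and $\zeta_i\langle u,\beta^*\rangle$ to $y_i$, where the $\zeta_i$ are independent standard Gaussians. The loss under $\Sigma_x$ is at least the loss under $\Sigma_0$, so the bound carries over.
\end{proof}

The next theorem shows that the $m^{-1/2}$ barrier is not special to additive or Gaussian errors. It suffices that the error mechanism be smooth at a single point. Write $h^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$.

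\begin{Theorem}[Lower bound for general errors]\label{thm-gen}
Let $e_i\sim\mathcal N(0,\sigma_e^2)$, with $\sigma_e>0$, be independent of $X$. Given $X$ and $e$, let the $Z_{ij}$ be independent with laws $Q_{X_{ij}}$. Suppose that for some $x_0\in\R$ and $t_0,I_0>0$,
\[
h^2(Q_{x_0+t},Q_{x_0-t})\le I_0t^2\qquad(0<t\le t_0).
\]
Let $s:=\lfloor R_q^{2/(2-q)}\rfloor\in[1,n/2]$. Then there is $t\in(0,t_0]$ such that, when the $X_{ij}$ are independent and uniform on $\{x_0\pm t\}$, every estimator satisfies
\[
\loss(\hat\beta,\beta^*)\ge c\min\bigg\{t_0^2,\ \sigma_e\sqrt{\frac{s\log(n/s)}{I_0m}}\bigg\}
\]
with probability at least $1/4$, for some unit vector $\beta^*\in\B_q(R_q)$. Here $c>0$ is universal.
\end{Theorem}

\begin{proof}
Form $s$ cells of $N=\lfloor n/s\rfloor$ coordinates. In each, place the value $s^{-1/2}$ at a uniformly chosen position. Then $\|\beta^*\|_2=1$ and $\sum_j|\beta_j^*|^q=s^{1-q/2}\le R_q$. Write $X_{ij}=x_0+t\epsilon_{ij}$ with independent signs $\epsilon_{ij}$. As $\Sigma_x\succeq t^2\I_n$, condition (a) of Lemma~\ref{lem-test} holds with $\ell_g=t^2/s$.

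Fix all cells but one, and reveal the covariates outside it. By data processing, it suffices to check (b) for these enlarged data. If $j$ is the chosen position, subtracting known terms from $y_i$ leaves $y_i'=ts^{-1/2}\epsilon_{ij}+e_i$. Let $\mathbb Q$ make $y'$ independent of everything else, with the same marginal laws. This law does not depend on $j$, and the likelihood ratio of one observation with respect to it is
\[
1+\E[\epsilon_{ij}\mid y_i']\,\E[\epsilon_{ij}\mid Z_{ij}].
\]
If a variable $T$ has density $p_\pm$ given a uniform sign $\epsilon=\pm1$, then
\[
\E\big(\E[\epsilon\mid T]^2\big)=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le h^2(p_+,p_-).
\]
For $T=y_i'$ the right side is at most $t^2/(s\sigma_e^2)$. Bounding the divergence of each observation by its $\chi^2$-divergence, we obtain $D(\Pro\|\mathbb Q)\le mI_0t^4/(s\sigma_e^2)$. Take
\[
t^4=\min\{t_0^4,\ \alpha_0s\sigma_e^2\log N/(I_0m)\}.
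\]
Lemma~\ref{lem-test} gives loss at least $t^2/10$, and $\log N\ge\frac12\log(n/s)$.
\end{proof}

We turn to the upper bounds. In the next two lemmas and two theorems, Assumptions~\ref{a-col}--\ref{a-sg} are in force and constants depend only on $(K,\delta)$. The matrix $\hat\Gamma$ may now be indefinite even on sparse vectors. In place of a restricted eigenvalue condition, we bound its deviations in terms of
\[
V(\Delta):=\min_{S\subseteq\{1,\dots,n\}}\Big\{\sqrt{1+|S|\omega_{|S|}^2}\,\|\Delta\|_x+\kappa_c\|\Delta_{S^c}\|_*\Big\}+\sigma_w\|\Delta\|_* .
\]
Here $\Delta_{S^c}$ is $\Delta$ with its coordinates in $S$ set to zero. Put $M(\Delta):=\sigma V(\Delta)/\sqrt m$.

\begin{Lemma}\label{lem-dev}
With probability at least $1-\delta$, for all $\Delta$ with $\|\Delta\|_2\le2$,
\begin{align}
|\langle\Delta,\hat\Upsilon-\hat\Gamma\beta^*\rangle|&\le CM(\Delta),\label{dev1}\\
\big|\Delta^\top\hat\Gamma\Delta-\|\Delta\|_x^2\big|&\le CM(\Delta)\Big(1+\frac{\|\Delta\|_x}{\sigma}+\frac{M(\Delta)}{\sigma^2}\Big).\label{dev2}
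\end{align}
\end{Lemma}

\begin{proof}
Let $\nu_m(f)$ be the sample mean of $f$ minus its expectation. We use the following consequence of \citet[Theorem~5.5]{dirksen} and the majorizing measure theorem \citep[Theorem~2.4.1]{talagrand}. Let $(f_t)$ be functions of one observation and $(G_t)$ a centered Gaussian process such that
\[
\|f_t\|_{\psi_2}\le L,\qquad\|f_t-f_{t'}\|_{\psi_2}\le L\|G_t-G_{t'}\|_{L^2},\qquad\E\sup_tG_t\le w .
\]
Then for $u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{chain}
\sup_t|\nu_m(f_t^2)|\le CL^2\bigg(\sqrt{\frac{w^2+u}m}+\frac{w^2+u}m\bigg).
\end{equation}

We also need a bound for a centered Gaussian vector $g$ with variances at most one and arbitrary correlations:
\begin{equation}\label{dual}
\E\|g\|_\circ\le\E\max_j(g_j^\sharp/\omega_j)\le3 .
\end{equation}
To see this, let $U=n^{-1}\sum_ie^{g_i^2/4}\ge1$, so that $\E U\le\sqrt2$. From $je^{(g_j^\sharp)^2/4}\le nU$ we get $(g_j^\sharp)^2\le4\omega_j^2(1+\log U)$. Jensen's inequality gives \eqref{dual}.

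Put $\|\Delta\|_z:=\|\Delta\|_x+\sigma_w\|\Delta\|_2$. For $l=1,\dots,m$, let
\[
T_l:=\{\Delta\in\R^n:\|\Delta\|_z\le1,\ V(\Delta)\le\sqrt l\}.
\]
Let $G_\Delta:=\langle g,\Sigma_x^{1/2}\Delta\rangle+\sigma_w\langle g',\Delta\rangle$, with independent standard Gaussian vectors $g$ and $g'$. We claim that $\E\sup_{T_l}G_\Delta\le9\sqrt l$. By \eqref{dual}, the second term of $G_\Delta$ contributes at most $3\sqrt l$.

For the first term, note that $T_l$ is covered by the sets
\[
T_{l,S}:=\{\Delta:\|\Delta\|_x\le1,\ \kappa_c\|\Delta_{S^c}\|_*\le\sqrt l\},\qquad|S|\omega_{|S|}^2\le l .
\]
There are at most $e^l$ of them, because $\sum_{i\le k}\binom ni\le(en/k)^k$. Let $\Pi$ project orthogonally onto the span of the columns of $\Sigma_x^{1/2}$ indexed by $S$. Then
\[
\langle g,\Sigma_x^{1/2}\Delta\rangle=\langle\Pi g,\Sigma_x^{1/2}\Delta\rangle+\langle\Sigma_x^{1/2}(\I_n-\Pi)g,\Delta_{S^c}\rangle .
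\]
The coordinates of $\Sigma_x^{1/2}(\I_n-\Pi)g$ have variances at most $\kappa_c^2$. By \eqref{dual}, the supremum over $T_{l,S}$ has mean at most $\sqrt{|S|}+3\sqrt l\le4\sqrt l$. This supremum is $1$-Lipschitz in $g$. By Gaussian concentration, maximizing over $S$ adds at most $\sqrt{2l}$ to the mean. The claim follows.

Let $\xi_i:=e_i-\langle W_{i\cdot},\beta^*\rangle$, so that $\|\xi_i\|_{\psi_2}\le\sqrt2K\sigma$. For each $l$ and each $\alpha\in\{0,1,-1\}$, apply \eqref{chain} to $f_\Delta=\langle Z_{i\cdot},\Delta\rangle+\alpha\xi_i/\sigma$ on $T_l$, with $L=3K$ and $u=l+\log(6/\delta)$. A union bound and polarization show that, with probability at least $1-\delta/2$,
\[
|\nu_m(\langle Z_{i\cdot},\Delta\rangle^2)|+\sigma^{-1}|\nu_m(\langle Z_{i\cdot},\Delta\rangle\xi_i)|\le C\sqrt{l/m}
\qquad(l\le m,\ \Delta\in T_l).
\]
For $V(\Delta)>0$, put $\rho:=\max\{\|\Delta\|_z,V(\Delta)/\sqrt m\}\le V(\Delta)$. Then $\Delta/\rho\in T_l$ for $l=\lceil V(\Delta)^2/\rho^2\rceil$, and $l\le\min\{m,2V(\Delta)^2/\rho^2\}$. Therefore
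\begin{equation}\label{homog}
|\nu_m(\langle Z_{i\cdot},\Delta\rangle^2)|\le\frac{C\rho V(\Delta)}{\sqrt m},\qquad
|\nu_m(\langle Z_{i\cdot},\Delta\rangle\xi_i)|\le\frac{C\sigma V(\Delta)}{\sqrt m}.
\end{equation}
If $V(\Delta)=0$, then $\Delta$ lies in the subspace $\{\|\cdot\|_z=0\}$, on which both left sides vanish almost surely.

Finally, with $E:=\hat\Sigma_w-\Sigma_w$,
\[
\hat\Gamma-\Sigma_x=\nu_m(Z_{i\cdot}Z_{i\cdot}^\top)-E,\qquad
\hat\Upsilon-\hat\Gamma\beta^*=\nu_m(Z_{i\cdot}\xi_i)+E\beta^* .
\]
By Assumption~\ref{a-sg} and \eqref{l2}, with probability at least $1-\delta/2$ we have $\|E\Delta\|_2\le K\sigma_wV(\Delta)/\sqrt m$ for all $\Delta$. So the terms involving $E$ also obey the bounds in \eqref{homog}. It remains to note that $\rho\le\|\Delta\|_x+2\sigma+M(\Delta)/\sigma$ when $\|\Delta\|_2\le2$.
\end{proof}

The next lemma is deterministic and links $M$ to the rate \eqref{rate}.

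\begin{Lemma}\label{lem-det}
For all $v,v',\Delta\in\R^n$, we have $\Psi(v-v')\le2\Psi(v)+2\Psi(v')$ and
\[
M(\Delta)\le3\|\Delta\|_x\sqrt{\Psi(\Delta)+\sigma^2/m}+5\Psi(\Delta).
\]
\end{Lemma}

\begin{proof}
We have $(v-v')_j^\sharp\le v^\sharp_{\lceil j/2\rceil}+(v')^\sharp_{\lceil j/2\rceil}$. The first claim follows because $\phi_j$ is nondecreasing and subadditive, and $\phi_j\le\phi_{\lceil j/2\rceil}$.

For the second claim, consider any $\tau>0$, $\kappa\ge0$ and $v\in\R^n$. Let $k$ be the largest $j$ with $\kappa v_j^\sharp\ge\tau\lambda_j$, or $0$ if there is none. Each of the first $k$ terms of $\Phi_{\tau,\kappa}(v)$ is at least $\tau^2\lambda_k^2/\kappa$, and each later term equals $\tau\lambda_jv_j^\sharp$. Thus
\begin{equation}\label{split}
\tau^2k\lambda_k^2\le\kappa\,\Phi_{\tau,\kappa}(v),\qquad
\tau\sum_{j>k}\lambda_jv_j^\sharp\le\Phi_{\tau,\kappa}(v).
\end{equation}
When $\kappa=\kappa_l$, the Cauchy--Schwarz inequality, \eqref{weights} and Assumption~\ref{a-eig} then give, for every $\Delta$,
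\begin{equation}\label{head}
\tau\sum_{j\le k}\lambda_j\Delta_j^\sharp\le\sqrt{2\kappa_l\Phi_{\tau,\kappa_l}(v)}\,\|\Delta\|_2\le\sqrt{2\Phi_{\tau,\kappa_l}(v)}\,\|\Delta\|_x .
\end{equation}

Write $\Psi=\Psi(\Delta)$. If $\sigma_w>0$, apply \eqref{split} and \eqref{head} with $(\tau,\kappa,v)=(\sigma_w,\kappa_l,\Delta)$ to get
\[
\sigma\sigma_w\|\Delta\|_*/\sqrt m\le\sqrt{2\Psi}\,\|\Delta\|_x+\Psi .
\]
This is trivially true if $\sigma_w=0$.

Next apply \eqref{split} with $(\tau,\kappa,v)=(\kappa_c,\kappa_c^2,\Delta)$. For the resulting $k$, let $S$ index the $k$ largest entries of $\Delta$ in absolute value. Then $\sigma^2k\omega_k^2/m=k\lambda_k^2\le\Psi$. For $i\le k$ we have $\kappa_c\Delta_{k+i}^\sharp\le\lambda_i$, and for $i>k$ we have $\lambda_i\le\sqrt2\lambda_{k+i}$. Hence
\[
\frac{\sigma\kappa_c}{\sqrt m}\|\Delta_{S^c}\|_*=\kappa_c\sum_{i=1}^{n-k}\lambda_i\Delta_{k+i}^\sharp
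\le2k\lambda_k^2+\sqrt2\,\kappa_c\sum_{j>k}\lambda_j\Delta_j^\sharp\le4\Psi .
\]
Inserting these bounds into the definition of $V$ proves the claim.
\end{proof}

Let $F(\beta):=\beta^\top\hat\Gamma\beta-2\hat\Upsilon^\top\beta$. The first estimator below is the constrained corrected least squares estimator studied by \citet{lw12a} and \citet{liwu}. The second uses the rate itself as a penalty, and needs no knowledge of the profile. Sorted concave penalties were studied for error-free regression by \citet{feng}.

\begin{Theorem}[Upper bound on prediction loss]\label{thm-up}
There are constants $c_0,A,C>0$ such that, if $m\ge1/c_0$, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Let $\Theta\subseteq\B_2(1)$ be closed, with $\beta^*\in\Theta$ and $\sup_\Theta\Psi\le c_0\sigma^2$. Then every minimizer $\hat\beta$ of $F$ over $\Theta$ satisfies
\[
\loss(\hat\beta,\beta^*)\le C\big(\textstyle\sup_\Theta\Psi+\sigma^2/m\big).
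\]
\item[(ii)] If $\Psi(\beta^*)\le c_0\sigma^2$, then every minimizer $\hat\beta$ of $F+A\Psi$ over $\{\beta\in\B_2(1):\Psi(\beta)\le c_0\sigma^2\}$ satisfies
\[
\loss(\hat\beta,\beta^*)\le C\big(\Psi(\beta^*)+\sigma^2/m\big).
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem-dev}. In either case, put $\Delta=\hat\beta-\beta^*$, $d=\|\Delta\|_x$ and
\[
P:=\Psi(\hat\beta)+\Psi(\beta^*)+\sigma^2/m\le3c_0\sigma^2 .
\]
Lemma~\ref{lem-det} gives $M:=M(\Delta)\le C(d\sqrt P+P)$, and hence $M/\sigma\le C\sqrt{c_0}(d+\sqrt P)$. By \eqref{dev1} and \eqref{dev2},
\begin{align*}
F(\hat\beta)-F(\beta^*)&=\Delta^\top\hat\Gamma\Delta-2\langle\Delta,\hat\Upsilon-\hat\Gamma\beta^*\rangle\\
&\ge d^2-C\big(M+dM/\sigma+M^2/\sigma^2\big)\\
&\ge d^2-C(d\sqrt P+P)-C\sqrt{c_0}\,(d^2+P).
\end{align*}
For small $c_0$, this is at least $d^2/2-C_1P$, where $C_1$ does not depend on $A$.

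In case (i), the left side is nonpositive, so $d^2\le2C_1P$. In case (ii), it is at most $A\Psi(\beta^*)-A\Psi(\hat\beta)$. Taking $A=C_1$ gives $d^2\le4C_1\Psi(\beta^*)+2C_1\sigma^2/m$.
\end{proof}

These two programs are nonconvex. Consider instead
\begin{equation}\label{socp}
\tilde\beta\in\argmin\Big\{\|\beta\|_*:\ \|\beta\|_2\le1,\ \ \|\hat\Upsilon-\hat\Gamma\beta\|_\circ\le A\kappa_c\sigma/\sqrt m\Big\},
\end{equation}
with $\tilde\beta=0$ if the constraints are infeasible. This combines features of the conic estimator of \citet{brt17} and the ordered Dantzig selector of \citet{lee}. It depends on neither the profile nor $\kappa_l$. We have $\|v\|_\circ=\max_k\sum_{j\le k}v_j^\sharp/\sum_{j\le k}\omega_j$, and sums of largest absolute entries have linear programming representations. So \eqref{socp} is a second-order cone program of size polynomial in $n$.

\begin{Theorem}[Upper bound in polynomial time]\label{thm-poly}
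There are constants $c_0,A,C>0$ such that, if $\Phi_{\kappa_c,\kappa_l}(\beta^*)\le c_0\sigma^2$, then with probability at least $1-\delta$,
\[
\loss(\tilde\beta,\beta^*)\le C\,\Phi_{\kappa_c,\kappa_l}(\beta^*).
\]
For $\sigma_w>0$, the right side is at most $C(\kappa_c/\sigma_w)^2\Psi(\beta^*)$.
\end{Theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem-dev}. Since $\|v\|_x\le\kappa_c\|v\|_1\le\kappa_c\|v\|_*$, the choice $S=\emptyset$ gives $V(v)\le3\kappa_c\|v\|_*$. By \eqref{dev1} and homogeneity, $\beta^*$ is feasible in \eqref{socp} once $A$ is large enough. Fix such an $A$, and put
\[
\Delta=\tilde\beta-\beta^*,\quad d=\|\Delta\|_x,\quad
\bar M=\kappa_c\sigma\|\Delta\|_*/\sqrt m,\quad\Phi=\Phi_{\kappa_c,\kappa_l}(\beta^*).
\]
Feasibility of both vectors gives $\Delta^\top\hat\Gamma\Delta\le2A\bar M$. Together with \eqref{dev2}, this yields
\begin{equation}\label{basic}
d^2\le C\big(\bar M+d\bar M/\sigma+\bar M^2/\sigma^2\big).
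\end{equation}

To bound $\bar M$, we adapt the rearrangement argument of \citet{blt}. Write $b_j=(\beta^*)_j^\sharp$, and let $k$ be the index in \eqref{split} for $(\tau,\kappa,v)=(\kappa_c,\kappa_l,\beta^*)$. Assign the weights $\omega_1,\dots,\omega_k$, in order, to the $k$ largest entries of $|\beta^*|$. Assign the other weights to the remaining coordinates in decreasing order of $|\Delta_i|$. The coordinate that receives $\omega_j$, for $j>k$, has $|\Delta_i|\ge\Delta_j^\sharp$. The rearrangement and triangle inequalities give
\[
\sum_j\omega_jb_j\ge\|\tilde\beta\|_*\ge\sum_{j\le k}\omega_j(b_j-\Delta_j^\sharp)+\sum_{j>k}\omega_j(\Delta_j^\sharp-b_j).
\]
Hence $\|\Delta\|_*\le2\sum_{j\le k}\omega_j\Delta_j^\sharp+2\sum_{j>k}\omega_jb_j$. By \eqref{split} and \eqref{head}, $\bar M\le3d\sqrt\Phi+2\Phi$.

If $d\le\sqrt\Phi$, we are done. Otherwise $\bar M\le5d\sqrt\Phi$, and \eqref{basic} becomes $d^2\le Cd\sqrt\Phi+C\sqrt{c_0}\,d^2$. For small $c_0$, this gives $d^2\le C\Phi$. The last assertion follows by comparing $\Phi_{\kappa_c,\kappa_l}$ and $\Phi_{\sigma_w,\kappa_l}$ term by term.
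\end{proof}

We now combine the bounds in the Gaussian model, where $K$ is universal and we take $\delta=1/5$.

\begin{Corollary}[Minimax rate for a profile]\label{cor-profile}
Let $b$ be a profile with $b_1\le2b_2$ and
\[
20\sigma^2\log^2(en)/m\le\Psi(b)\le c_0\sigma^2 .
\]
Then $c\Psi(b)\le\mathfrak M(\Theta(b))\le C\Psi(b)$, with universal constants. The estimator of Theorem~\ref{thm-up}(ii) attains this rate for all such $b$ simultaneously.
\end{Corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm-up}, since $\Psi\le\Psi(b)$ on $\Theta(b)$. For the lower bound, $b_1\le2b_2$ and $\lambda_1^2\le2\lambda_2^2$ give $\phi_1(b_1)\le4\phi_2(b_2)$. Hence $\sum_{j\ge2}\phi_j(b_j)\ge\Psi(b)/5$. By \eqref{phi}, the indices $j\ge2$ outside $H$ contribute at most
\[
2\sum_{j\ge2}\lambda_j^2/j\le2\sigma^2\log^2(en)/m\le\Psi(b)/10 .
\]
Now apply Theorem~\ref{thm-low}.
\end{proof}

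\begin{Corollary}[Minimax rate over $\ell_q$-balls]\label{cor-lq}
Let $q\in[0,1]$, $R_q\ge2$ and $\lambda:=\sigma\sqrt{\log(en)/m}$. Define
\[
\mathcal R_q:=R_q\kappa_c^q\lambda^{2-q}
+R_q\sigma_w\lambda\,\min\Big\{R_q^{-1/(2-q)},\ \frac{\sigma_w\lambda}{\kappa_l}\Big\}^{1-q}.
\]
Suppose that $\mathcal R_q\le c_0\sigma^2$, that $R_q(\lambda/\kappa_c)^{2-q}\le1$, and that $R_q(\kappa_c/\lambda)^q\le n^{1-\gamma}$ for some $\gamma\in(0,1)$. Then
\[
c_\gamma\mathcal R_q\le\mathfrak M\big(\B_q(R_q)\cap\B_2(1)\big)\le C\mathcal R_q,
\]
where $C$ is universal and $c_\gamma>0$ depends only on $\gamma$.
\end{Corollary}

\begin{proof}
Let $\beta\in\B_q(R_q)\cap\B_2(1)$. Then $\sum_j\min\{|\beta_j|,t\}\le R_qt^{1-q}$ for $t>0$, and H\"older's inequality gives $\|\beta\|_1\le R_q^{1/(2-q)}$. Since $\lambda_j\le\lambda$, it follows that $\Psi(\beta)\le\mathcal R_q$. Also $\lambda\le\kappa_c$, so $\sigma^2/m\le\lambda^2\le\mathcal R_q$. Theorem~\ref{thm-up}(i) gives the upper bound.

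For the lower bound, take any $a\in[\lambda/\kappa_c,R_q^{-1/(2-q)}]$ and put $s=\lfloor R_qa^{-q}/2\rfloor\ge1$. Let $b$ consist of one entry $1/2$, then $s$ entries $a/2$, then zeros. This is a profile, and $\Theta(b)\subseteq\B_q(R_q)\cap\B_2(1)$. For $2\le j\le s+1$, we have $j\in H$ and $j\le n^{1-\gamma}$, so $\lambda_j^2\ge\gamma\lambda^2$. Theorem~\ref{thm-low} therefore gives the lower bound $c_\gamma R_qa^{-q}\phi_1(a)$.

The choice $a=\lambda/\kappa_c$ yields the first term of $\mathcal R_q$. Let $a_1$ be the minimum appearing in the second term. If $a_1\ge\lambda/\kappa_c$, the choice $a=a_1$ yields that term. Otherwise the second term is at most the first, because $\sigma_w\le\kappa_c$.
\end{proof}

\begin{Remark}
{\rm (i)} For $s$-sparse vectors, Corollary~\ref{cor-lq} gives the rate
\[
s\lambda^2+\min\big\{\sigma_w\sqrt{s\lambda^2},\ \sigma_w^2s\lambda^2/\kappa_l\big\}.
\]
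The fast rate $s\lambda^2$ is thus attainable if and only if $\sigma_w^2\lesssim\max\{\kappa_l,s\lambda^2\}$. The factor $1/\kappa_l$ is familiar from bounds for the Lasso. With exact covariates it can be removed by exhaustive search. With measurement error no estimator can remove it, even if $\Sigma_x$ is known and the covariates are standardized.

{\rm (ii)} When $\kappa_l$, $\kappa_c$ and $\sigma$ are of order one, we recover the rate $R_q(\log n/m)^{1-q/2}$ of \citet{liwu}, with an upper bound valid for correlated sub-Gaussian designs. When $\kappa_l=0$ and $\sigma_w\asymp\kappa_c$, the rate is $\sigma_w\sigma R_q^{1/(2-q)}\sqrt{\log n/m}$. Since $\Psi(\beta)\le2\kappa_c\lambda\|\beta\|_1$, the same rate holds over the convex hull of $\B_q(R_q)\cap\B_2(1)$. In this regime, the nonconvexity of the $\ell_q$-ball brings no gain.

{\rm (iii)} When $\sigma_w\asymp\kappa_c$, Theorem~\ref{thm-poly} shows that the convex program \eqref{socp} attains the rates of both corollaries, for every $\kappa_l$, after a suitable decrease of $c_0$. There is then no gap between the statistical and the polynomial-time minimax rates.

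{\rm (iv)} The results apply to multiplicative errors $Z_{ij}=X_{ij}U_{ij}$. Let the $U_{ij}$ be i.i.d.\ and independent of $(X,e)$, with mean one, known variance $\nu^2$, and a compactly supported density whose square root is continuously differentiable. Let $e_i\sim\mathcal N(0,1)$ be independent of $X$. Consider all designs with $|X_{ij}|\le1$ that satisfy the first $\psi_2$-bound of Assumption~\ref{a-sg} for a large fixed $K$. By Hoeffding's inequality, the rest of that assumption holds with $\sigma_w=\kappa_c=1$ and
\[
\hat\Sigma_w=\frac{\nu^2}{1+\nu^2}\,{\rm diag}(Z^\top Z/m).
\]
Theorem~\ref{thm-gen} applies with $x_0=1/2$ and $t_0=1/4$, and its design belongs to this class. Together with Theorem~\ref{thm-poly}, it shows that the minimax rate over $\B_q(R_q)\cap\B_2(1)$ is again $R_q^{1/(2-q)}\sqrt{\log n/m}$. This holds whenever that quantity is below a small constant and $1\le R_q^{2/(2-q)}\le n^{1-\gamma}/2$.
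\end{Remark}

\section{Conclusion}

We have characterized the prediction error of sparse regression with measurement errors through the function $\Psi$, which accounts for the coefficient profile, the error level and the conditioning of the design. Measurement error makes collinearity a statistical obstacle, and at errors of constant relative size a convex program reaches the resulting limit. Our matching bounds require a known bound on $\|\beta^*\|_2$ and a rate below the noise level $\sigma^2$. We have not determined the best polynomial-time rate when $\sigma_w\ll\kappa_c$, a question that contains error-free sparse regression as the case $\sigma_w=0$.

\begin{thebibliography}{99}

\bibitem[Bellec et~al.(2018)]{blt} Bellec, P.C., Lecu\'e, G., Tsybakov, A.B., 2018. Slope meets Lasso: improved oracle bounds and optimality. Ann. Statist. 46, 3603--3642.

\bibitem[Belloni et~al.(2016)]{brt16} Belloni, A., Rosenbaum, M., Tsybakov, A.B., 2016. An $\{\ell_1,\ell_2,\ell_\infty\}$-regularization approach to high-dimensional errors-in-variables models. Electron. J. Stat. 10, 1729--1750.

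\bibitem[Belloni et~al.(2017)]{brt17} Belloni, A., Rosenbaum, M., Tsybakov, A.B., 2017. Linear and conic programming estimators in high dimensional errors-in-variables models. J. R. Stat. Soc. Ser. B 79, 939--956.

\bibitem[Bogdan et~al.(2015)]{bogdan} Bogdan, M., van den Berg, E., Sabatti, C., Su, W., Cand\`es, E.J., 2015. SLOPE: adaptive variable selection via convex optimization. Ann. Appl. Stat. 9, 1103--1140.

\bibitem[Buhai et~al.(2024)]{buhai} Buhai, R.-D., Ding, J., Tiegel, S., 2024. Computational-statistical gaps for improper learning in sparse linear regression. In: Conference on Learning Theory.

\bibitem[Carroll et~al.(2006)]{carroll} Carroll, R.J., Ruppert, D., Stefanski, L.A., Crainiceanu, C.M., 2006. Measurement Error in Nonlinear Models, 2nd ed. Chapman and Hall/CRC.

\bibitem[Dang et~al.(2027)]{dang} Dang, H., Patil, P., Rinaldo, A., 2027. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

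\bibitem[Dirksen(2015)]{dirksen} Dirksen, S., 2015. Tail bounds via generic chaining. Electron. J. Probab. 20, no.~53.

\bibitem[Feng and Zhang(2019)]{feng} Feng, L., Zhang, C.-H., 2019. Sorted concave penalized regression. Ann. Statist. 47, 3069--3098.

\bibitem[Gleser and Hwang(1987)]{gleser} Gleser, L.J., Hwang, J.T., 1987. The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. Ann. Statist. 15, 1351--1362.

\bibitem[Hirshberg(2021)]{hirshberg} Hirshberg, D.A., 2021. Least squares with error in variables. arXiv:2104.08931.

\bibitem[Kelner et~al.(2024)]{kelner} Kelner, J., Koehler, F., Meka, R., Rohatgi, D., 2024. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In: Conference on Learning Theory.

\bibitem[Lee et~al.(2016)]{lee} Lee, S., Brzyski, D., Bogdan, M., 2016. Fast saddle-point algorithm for generalized Dantzig selector and FDR control with ordered $\ell_1$-norm. In: Artificial Intelligence and Statistics.

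\bibitem[Li and Wu(2019)]{liwu} Li, X., Wu, D., 2019. Minimax rates of $\ell_p$-losses for high-dimensional linear regression models with additive measurement errors over $\ell_q$-balls. arXiv:1911.08063.

\bibitem[Loh and Wainwright(2012a)]{lw12a} Loh, P.-L., Wainwright, M.J., 2012a. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. Ann. Statist. 40, 1637--1664.

\bibitem[Loh and Wainwright(2012b)]{lw12b} Loh, P.-L., Wainwright, M.J., 2012b. Corrupted and missing predictors: minimax bounds for high-dimensional linear regression. In: IEEE International Symposium on Information Theory.

\bibitem[Raskutti et~al.(2011)]{rwy} Raskutti, G., Wainwright, M.J., Yu, B., 2011. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inform. Theory 57, 6976--6994.

\bibitem[Rigollet and Tsybakov(2011)]{rigollet} Rigollet, P., Tsybakov, A.B., 2011. Exponential screening and optimal rates of sparse estimation. Ann. Statist. 39, 731--771.

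\bibitem[Rosenbaum and Tsybakov(2010)]{rt10} Rosenbaum, M., Tsybakov, A.B., 2010. Sparse recovery under matrix uncertainty. Ann. Statist. 38, 2620--2651.

\bibitem[Su and Cand\`es(2016)]{su} Su, W., Cand\`es, E.J., 2016. SLOPE is adaptive to unknown sparsity and asymptotically minimax. Ann. Statist. 44, 1038--1068.

\bibitem[Talagrand(2014)]{talagrand} Talagrand, M., 2014. Upper and Lower Bounds for Stochastic Processes. Springer.

\bibitem[Zhang et~al.(2014)]{zwj} Zhang, Y., Wainwright, M.J., Jordan, M.I., 2014. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In: Conference on Learning Theory.

\end{thebibliography}
\end{document}
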